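\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\step}[2]{\par\medskip\noindent{\bf Step #1:} {\it #2}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\bf Proof of #1.}}

\title{Infinitely many stable spiking oscillations near one grazing cycle
in resonate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hippocampal and entorhinal neurons tend to fire near the crests of their
intracellular theta oscillation. Makarenkov, Bezaire and Hasselmo modeled this
by a planar resonate-and-fire neuron close to a center, in which a stable cycle
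with one spike per period bifurcates from the orbit that grazes the threshold.
We show that the number of stable cycles produced by this bifurcation has no
bound. Fix any subthreshold equations of that model whose center unfolds into
an unstable focus. For every sufficiently small value of the perturbation
parameter, there are uncountably many values of the two reset constants for
which infinitely many asymptotically stable spiking cycles coexist near the
grazing orbit. Such values exist as soon as either of the two inequalities of
the earlier theorem is dropped. For linear subthreshold equations, suitable
resets give infinitely many stable cycles around every unstable focus, with no
small parameter. The proof renormalizes one-dimensional maps with a square-root
singularity. It also gives infinitely many attracting periodic orbits, for
suitable offsets, in the square-root map with a gap whose linear piece has a
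small positive slope. The parameters are finely tuned, and no claim is made
about their measure.
\end{abstract}

\section{Introduction}

Intracellular recordings from place cells and grid cells show spikes that stay
close to the peaks of the membrane theta oscillation \citep{Harvey,Domnisoru}.
A preferred phase does not determine the firing pattern. A cell can skip some
peaks or fire several times on one peak, and more than one such pattern may be
stable. Coexisting stable patterns were found in a biophysical model neuron by
\citet{Canavier}, who proposed them as a way for a brief input to have a
lasting effect.

\citet{MBH} explained firing at the peak with a version of the planar
resonate-and-fire neuron of \citet{Izhikevich}. Their subthreshold equations
are a small perturbation of a linear center, and each spike shifts the state by
a small constant vector. One orbit of the center is tangent to the firing
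threshold. They formulated two inequalities as conditions for this grazing
orbit to become an asymptotically stable cycle with one spike per period. They
also observed longer periods, repeated spikes and apparent chaos in
simulations. Other effects of grazing on spiking are reviewed by
\citet{Coombes}.

We ask how many stable cycles the same grazing orbit can produce, and prove
that the answer is infinitely many. No term is added to the model. The
subthreshold coefficients are arbitrary, provided that the focus is unstable,
and only the two components of the reset are tuned. All the cycles fire near
the peak, and we can arrange that none fires more than once per oscillation.

Related planar problems have finite answers. Without resets, only finitely many
limit cycles bifurcate from a periodic orbit in an analytic family \citep{FP}.
\citet{Lu} proves sharp finite bounds for grazing orbits of finite degeneracy
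in continuous piecewise smooth flows. In higher dimensions, \citet{GKN} showed
that several attractors can be born at a grazing-sliding bifurcation. The
closest result we know is that of \citet{Simpson}, who designed a periodically
forced three-dimensional system in which a bifurcation of codimension four
creates infinitely many stable orbits. Each of those orbits is shown to persist
on its own parameter interval. Our system is planar and autonomous, and
infinitely many cycles coexist at a fixed positive value of the perturbation
parameter.

The mechanisms of \citet{Simpson} and \citet{Newhouse} use saddles of a return
map of dimension at least two. Our return map is one-dimensional. For a smooth
interval map with non-flat critical points, attracting orbits have bounded
periods \citep{MMS}. Grazing takes us outside this class, because it produces a
square-root singularity \citep{Nordmark91}, here accompanied by a jump. The
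bifurcations of such maps were studied by \citet{Avrutin}, \citet{Dutta} and
\citet{Pring}, but we know of no earlier example among them with infinitely
many attractors. We construct a configuration which, after rescaling, gives one
new attracting orbit together with a new configuration of the same kind.

\section{Methods}

The proof has two parts. The first is a theorem on two-parameter families of
one-dimensional maps. The second is a blow-up at the grazing point, which shows
that the neuron satisfies the hypothesis of that theorem. Neither part uses
numerical computation. Asymptotic stability of a cycle always means orbital
asymptotic stability.

\subsection{Coexisting nearly grazing limit cycles}

The model of \citet{MBH}, with membrane potential $v$ and recovery variable
$h$, is
\begin{gather}
\dot v=\eps m_1v+k_1h+\eps mv^2,\qquad \dot h=k_2v+\eps m_2h,\label{ode}\\
(v,h)\to(v+\eps\bar v,\ h+\sqrt\eps\,\bar h)\quad\text{if }v=v_{th}.
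\label{reset}
\end{gather}
We fix any $m\in\mathbb R$ and any coefficients with
\begin{equation}\label{signs}
k_1>0,\qquad k_2<0,\qquad v_{th}>0,\qquad m_1+m_2>0,
\end{equation}
and we vary $\bar v<0$ and $\bar h<0$. For $\eps=0$ the orbits of \eqref{ode}
are ellipses. The one through $(v_{th},0)$ is the {\it grazing cycle}. Put
\begin{equation}\label{gd}
K=\frac{2|k_2|v_{th}}{k_1},\qquad
\Delta=\frac{\pi(m_1+m_2)v_{th}}{\sqrt{-k_1k_2}},\qquad
g=\frac{K\Delta}{\bar h^2},\qquad d=-\frac{K\bar v}{\bar h^2}.
\end{equation}
The number $g$ measures the gain of amplitude in one oscillation, and $d$
measures the drop of voltage at a spike. We use
$\theta=(g,d)\in(0,\infty)^2$ as analytic coordinates in place of
$(\bar v,\bar h)$. Define
\[
g_0=0,\qquad g_{n+1}=\bigl(1+\sqrt{1+g_n}\bigr)^2,\qquad
S_n=(g_n,\,g_n+1),\qquad B_n=(g_n,\,1).
\]

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Assume
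\eqref{signs}, let $n\ge n_0$, and let $U$ be a neighborhood of $S_n$ or of
$B_n$.
\begin{itemize}
\item[(a)] For every sufficiently small $\eps>0$ there are uncountably many
$\theta\in U$ for which \eqref{ode}--\eqref{reset} has infinitely many
asymptotically stable limit cycles.
\item[(b)] There are uncountably many $\theta_*\in U$ such that, for every $N$,
the system has at least $N$ asymptotically stable limit cycles whenever
$\eps>0$ and $(\theta,\eps)$ is sufficiently close to $(\theta_*,0)$.
\end{itemize}
These cycles lie within $O(\eps)$ of the grazing cycle and spike within
$O(\sqrt\eps)$ of $(v_{th},0)$, with constants independent of the cycle. In the
case of $S_n$ they have at most one spike per oscillation, and each silent
oscillation is followed by at least $n$ firing ones. In the case of $B_n$ they
have $n$ or $n+1$ spikes in every oscillation.
\end{theorem}

\subsection{Square-root maps with infinitely many sinks}

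We work with pieces of return maps on the two sides of a singular point $x=0$,
depending on a parameter $\theta\in\mathbb R^2$. A {\it left branch} is a real
analytic function $f(x,\theta)$ on a relatively open subset of
$(-\infty,0]\times\mathbb R^2$. A {\it right branch} is a function on a
relatively open subset of $[0,\infty)\times\mathbb R^2$ that is real analytic
in $(s,\theta)$, where $s=\sqrt x$. Analyticity is required at points with
$x=0$ as well. We usually omit $\theta$, and write $f'$ and $f_s$ for the
derivatives in $x$ and $s$.

The composition $f_2\circ f_1$ of branches is defined where $f_1(x)$ is
{\it nonzero} and lies in the domain of $f_2$. It is again a branch. A {\it
family} is the set of all compositions of finitely many generating branches. A
{\it sink} at $\theta$ is a point $x\ne0$ with $f(x)=x$ and $|f'(x)|<1$ for some
branch $f$ of the family.

A parameter $\theta_0$ is a {\it double loop} if the family contains a left
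branch $L$ and a right branch $R$ such that, at $\theta_0$,
\begin{equation}\label{loop}
L(0)=R(0)=0,\qquad 0<L'(0)<1,\qquad
\det\frac{\partial(L(0),R(0))}{\partial\theta}\ne0 .
\end{equation}
Its {\it multiplier} is $L'(0)$. We need two kinds of double loops.
\begin{itemize}
\item A {\it twisted loop} is one with $R_s(0)<0$.
\item A {\it seed} is one for which there is $\delta>0$ with two properties.
First, $R$ is defined and $R_s>0$ on $[0,\delta]$, and $R(x)>x$ on
$(0,\delta]$. Second, there are points $x_\pm\in(0,\delta)$ and branches
$G_\pm$ of the family with $G_\pm(x_\pm)=0$ and $\pm G_\pm'(x_\pm)>0$.
\end{itemize}
So at a seed, orbits that leave the right side of $0$ can return to $0$ with
either orientation.

Families $\F_i$ {\it converge} to $\G$ if each generator $f$ of $\G$ is a limit
of branches $f_i\in\F_i$ of the same side. This means that on each compact
subset of the domain of $f$, the $f_i$ are eventually defined and converge to
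$f$ in $C^1$. The variables are $(x,\theta)$ on the left and $(s,\theta)$ on the
right. Every branch of $\G$ is then such a limit. A {\it rescaling} is a local
analytic change of parameters together with a substitution $x=c(\theta)z$, where
$c>0$ is analytic. Rescalings preserve sinks, twisted loops and seeds.

\begin{theorem}\label{maps}
There is an absolute constant $\lambda_*\in(0,1)$ with the following property.
Let a family $\F$ have a twisted loop with multiplier less than $\lambda_*$, and
let $U$ be a neighborhood of this parameter. Then for uncountably many
$\theta\in U$ the family has a sequence of sinks tending to $0$. If
$\F_i\to\F$, the same conclusion holds in $U$ for $\F_i$ when $i$ is large.
\end{theorem}

The proof passes through two explicit families. For $0<\lambda<1$, the family
$\U_\lambda$ has parameters $\beta,\sigma>0$ and generators
\begin{equation}\label{U}
\begin{aligned}
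\ell(z)&=1-\lambda(1-z), && z\le0,\\
r(z)&=1-\beta(\sqrt z-\sigma)/\lambda, && z>\sigma^2,\quad r(z)<1-\lambda,\\
q(z)&=1-\beta^{3/2}\sqrt{\sigma-\sqrt z}, && 0\le z<\sigma^2,\quad
q(z)<1-\lambda .
\end{aligned}
\end{equation}
For $D\ge5$, the family $\M_D$ has parameters $(M,\eta)$ and generators
\begin{equation}\label{M}
L(x)=M-Dx\quad(x\le0),\qquad R(x)=\sqrt x-\eta\quad(x\ge0).
\end{equation}
The following lemmas are proved in the Appendix.

\begin{lemma}\label{persist}
Let $\F_i\to\G$. If $\theta_0$ is a seed of $\G$, then for large $i$ the family
$\F_i$ has a seed $\theta_i$, and $\theta_i\to\theta_0$. If $x_0$ is a sink of
$\G$ at $\theta_0$, then $\F_i$ has a sink in any given neighborhood of $x_0$,
for all large $i$ and all $\theta$ in a neighborhood of $\theta_0$ independent
of $i$.
\end{lemma}

\begin{lemma}\label{first}
Let $\theta_0$ be a twisted loop of $\F$ with multiplier $\lambda$. Then there
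are rescalings $x=c_kz$, $\theta=\theta_k(\beta,\sigma)$ of $\F$ that converge
to $\U_\lambda$, with $c_k\to0$ and $\theta_k\to\theta_0$ locally uniformly in
$(\beta,\sigma)$.
\end{lemma}

\begin{lemma}\label{second}
There is a continuous, strictly increasing, unbounded function
$\tau:[9,\infty)\to(0,\infty)$ with the following property. If $\lambda_i\to0$
and $2^{-n_i}\ln(1/\lambda_i)\to\tau(2D)$ for some integers $n_i$ and some
$D\ge5$, then suitable rescalings of $\U_{\lambda_i}$ converge to $\M_D$.
\end{lemma}

\begin{lemma}\label{model}
For every $D\ge5$ the family $\M_D$ has a seed. The family $\M_5$ has a seed at
which it also has a positive sink.
\end{lemma}

\begin{lemma}\label{return}
Let $\theta_0$ be a seed of any family. For all large $j$ this family has
twisted loops $\theta_j\ne\theta_0$, with multipliers $\lambda_j$, such that
$\theta_j\to\theta_0$ and $2^j\lambda_j$ has a finite positive limit.
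\end{lemma}

Lemma~\ref{first} adapts the limit mapping idea of \citet{Nordmark97} to a map
with a jump. The scheme of adding one sink at a time while recreating the
degeneracy, followed by a Baire argument, is due to \citet{Newhouse}.

\pf{Theorem~\ref{maps}}
\step1{The family $\U_\lambda$ has a seed for all small $\lambda$.}
Otherwise take $\lambda_i\to0$ for which it has none. Choose $n_i$ with
\[
\tau(10)\le2^{-n_i}\ln(1/\lambda_i)<2\tau(10).
\]
Along a subsequence these numbers tend to $\tau(2D)$ for some $D\ge5$.
Lemmas~\ref{second}, \ref{model} and \ref{persist} now give seeds of
$\U_{\lambda_i}$, a contradiction. Fix $\lambda_*$ such that $\U_\lambda$ has a
seed whenever $0<\lambda<\lambda_*$.

\step2{A first seed.}
By Step~1 and Lemmas~\ref{first} and \ref{persist}, the family $\F$ has a seed
in an open disc $U'$ whose closure lies in $U$. By Lemma~\ref{persist} so does
$\F_i$ for large $i$. The remaining steps apply to any family with a seed in
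$U'$.

\step3{Adding a sink.}
Let $\mathcal O_N$ be the open set of parameters at which there is a sink in
$(0,1/N)$. We show that every seed $\theta_0$ is a limit of other seeds that
lie in $\mathcal O_N$. Take $\theta_j$ and $\lambda_j$ from
Lemma~\ref{return}, with
\[
j=\lfloor2^n\tau(10)/\ln2\rfloor,\qquad n\to\infty .
\]
Then $2^{-n}\ln(1/\lambda_j)\to\tau(10)$. By Lemmas~\ref{second}, \ref{model}
and \ref{persist}, for large $n$ the family $\U_{\lambda_j}$ has a seed at which
there is a positive sink. Fix such an $n$ and apply Lemmas~\ref{first} and
\ref{persist} at $\theta_j$. This gives seeds tending to $\theta_j$, each with a
positive sink. These sinks tend to $0$ because $c_k\to0$. Since
$\theta_j\ne\theta_0$ and $\theta_j\to\theta_0$, the assertion follows.

\step4{Passing to infinitely many sinks.}
Let $E$ be the closure of the set of seeds in $U'$. It is compact and nonempty.
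By Step~3 it has no isolated points, and each $E\cap\mathcal O_N$ is open and
dense in $E$. By Baire's theorem, $E\cap\bigcap_N\mathcal O_N$ is residual in
$E$, hence uncountable. At each of its points there are sinks tending to
$0$.\qed

\subsection{Reduction of the neuron to a square-root map}

\noindent{\bf Proof of Theorem~\ref{main}.}
We fix $n$. The estimates below are uniform for bounded rescaled variables and
for $\theta$ near $S_n$ or $B_n$.

\step1{The effect of one spike.}
Substitute
\[
v=v_{th}+\frac{\eps\bar h^2}{K}\,u,\qquad h=\sqrt\eps\,|\bar h|\,y,\qquad
t=\frac{\sqrt\eps\,|\bar h|}{|k_2|v_{th}}\,\tilde t .
\]
The system becomes
\[
\frac{du}{d\tilde t}=2y+O(\sqrt\eps),\qquad
\frac{dy}{d\tilde t}=-1+O(\sqrt\eps),\qquad (0,y)\to(-d,\,y-1),
\]
with right-hand sides analytic in $(u,y,\theta,\sqrt\eps)$. The {\it label} of a
point is the value of $u$ at the nearby maximum of $u$ along its trajectory,
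with resets ignored. It is an analytic function $x=u+y^2+O(\sqrt\eps)$. Call
the point {\it incoming} if this maximum is in its future, and {\it outgoing} if
it is in its past.

An incoming point below the threshold with label $x>0$ is about to spike. If
time is counted from the maximum, then $u=x-\tilde t^{\,2}(1+O(\sqrt\eps))$ with
an analytic bracket. The spike time solves
$\tilde t\,(1+O(\sqrt\eps))^{1/2}=-\sqrt x$, so it is analytic in
$(\sqrt x,\theta,\sqrt\eps)$ up to $x=0$. The same is then true of the label
after the reset,
\begin{equation}\label{f}
f_\eps(x)=(\sqrt x-1)^2-d+O(\sqrt\eps).
\end{equation}
For small $\eps$ the reset point is outgoing if $x\le1/2$ and incoming if
$x\ge2$.

\step2{The effect of one revolution.}
An incoming point with negative label makes a revolution without a spike, and
so does an outgoing point below the threshold. For $H=|k_2|v^2+k_1h^2$ we have
\[
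\dot H=2\eps\bigl(m_1|k_2|v^2+m_2k_1h^2+m|k_2|v^3\bigr).
\]
On an unperturbed ellipse, $|k_2|v^2$ and $k_1h^2$ have mean $H/2$, and $v^3$
has mean $0$. Hence the analytic map from one maximum of $v$ to the next is
$v\mapsto v+\eps\Delta v/v_{th}+O(\eps^2)$. In terms of labels it is the
analytic map
\begin{equation}\label{Pi}
\Pi_\eps(x)=x+g+O(\eps).
\end{equation}

\step3{The points $S_n$ and $B_n$ are twisted loops.}
Let $\varphi(x)=x-2\sqrt x$. Then $\varphi(g_j)=g_{j-1}$ and
$2\le\sqrt{g_j}\le2j$ for $j\ge1$, so
\[
\lambda_n:=(\varphi^n)'(g_n)=\prod_{j=1}^n\bigl(1-g_j^{-1/2}\bigr)\in(0,1),
\qquad \lambda_n\to0 .
\]
Choose $n_0\ge2$ with $\lambda_n<\lambda_*$ for all $n\ge n_0$. Using ordinary
composition of functions, define
\[
\begin{array}{lll}
L_\eps=(\Pi_\eps\circ f_\eps)^n\circ\Pi_\eps,\quad&
R_\eps=\Pi_\eps\circ f_\eps&\text{near }S_n,\\[2pt]
L_\eps=f_\eps^n\circ\Pi_\eps,&
R_\eps=f_\eps^n\circ\Pi_\eps\circ f_\eps\quad&\text{near }B_n .
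\end{array}
\]
Restrict $L_\eps$ to small $x\le0$ and $R_\eps$ to small $x\ge0$, on domains
independent of $\eps$. These branches generate a family $\F_\eps$, and
$\F_\eps\to\F_0$ by \eqref{f} and \eqref{Pi}.

At $S_n$ we have $f_0=\varphi-g_n$. The successive labels in $L_0(0)$ are
\[
0,\quad g_n,\quad g_{n-1}-g_n,\quad g_{n-1},\quad\dots,\quad g_1,\quad-g_n,
\quad0 .
\]
Each spike is followed by a negative label, so $L_\eps$ describes one silent
oscillation followed by $n$ oscillations with one spike each. The branch
$R_\eps$ describes one oscillation with one spike, and
$R_0(x)=1+g-d-2\sqrt x+x$. The value $R_0(0)$ vanishes on the line $d=g+1$. On
that line $L_0(0)=\varphi^n(g)$, which has a simple zero at $g_n$. Thus $S_n$ is
a twisted loop of $\F_0$ with multiplier $\lambda_n$.

At $B_n$ we have $f_0=\varphi$. The branch $L_\eps$ describes a revolution
followed by $n$ consecutive spikes, at labels close to $g_n,\dots,g_1$. If the
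resulting label is positive, $R_\eps$ adds one spike to this burst and then
continues in the same way. Here
\[
L_0(x)=f_0^n(x+g),\qquad R_0(x)=f_0^n(g+1-d-2\sqrt x+x).
\]
Both vanish at $x=0$, $\theta=B_n$, where $(R_0)_s=-2\lambda_n$. At this point
$\partial_gL_0(0)=\lambda_n$, and $R_0(0)-L_0(0)$ has gradient $(0,-\lambda_n)$.
Thus $B_n$ is also a twisted loop with multiplier $\lambda_n$.

\step4{From sinks to limit cycles.}
For small $\eps>0$, the branches $L_\eps$ and $R_\eps$ give the true return map
on small nonzero incoming labels. A sink of $\F_\eps$ therefore gives a
periodic solution that meets the threshold only transversally. Its Poincar\'e
map is smooth, with multiplier in $(-1,1)$, so the solution is asymptotically
stable. A cycle carries only finitely many labels, so infinitely many sinks
give infinitely many cycles.

Part (a) now follows from the last assertion of Theorem~\ref{maps}. For (b),
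apply Theorem~\ref{maps} to $\F_0$ to obtain the parameters $\theta_*$. Any $N$
distinct attracting periodic orbits at $\theta_*$ persist by
Lemma~\ref{persist}, and remain distinct by continuity. All labels along the
cycles are bounded, which gives the stated distances. The spike counts were
found in Step~3.\qed

\section{Results}

\subsection{Comparison with the one-spike conditions}

The constants $a_0$ and $b_0$ of \citet{MBH} satisfy $a_0=1/(k_2v_{th})$ and
$b_0/a_0^2=-\bar h^2(g-d)$. For $\bar h<0$, the two inequalities of their
Theorem~1 become
\begin{equation}\label{strip}
b_0<0\iff g-d>0,\qquad\quad
\frac{\bar h^2+b_0/a_0^2}{2\bar h}+\bar h<0\iff g-d<3 .
\end{equation}
Near $B_n$ the first inequality holds and the second fails. Near $S_n$ the
second holds and the first fails. So neither inequality alone limits the number
of stable cycles.

The first inequality may fail by an arbitrarily small amount. By \eqref{gd},
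the point $S_n$ corresponds to
\[
\bar h=-\sqrt{K\Delta/g_n},\qquad \bar v=-\Delta\,(1+1/g_n),\qquad
b_0=a_0^2K\Delta/g_n ,
\]
and $g_n\to\infty$. For any fixed coefficients \eqref{signs} and any $c>0$,
relaxing $b_0<0$ to $b_0<c$ therefore admits neurons with infinitely many
stable cycles. This applies, for example, to the coefficients $k_1=0.18$,
$k_2=-1$, $m_1=0.645$, $m_2=-0.35$, $m=0.3$, $v_{th}=1$ simulated by
\citet{MBH}, with different reset constants.

\begin{remark}
If both inequalities \eqref{strip} hold and $d\ge1$, the limiting dynamics
given by $f_0$ and $\Pi_0$ has only one attractor. Indeed, the last spike of an
oscillation leaves a label in $[-d,0]$, so the next label lies in $[g-d,g]$.
Since $0<g-d$ and $g<(1+\sqrt d)^2$, every later oscillation has exactly one
spike. In the variable $s=\sqrt x$ the return map is then the contraction
$s\mapsto\sqrt{(s-1)^2+g-d}$. (For $d<1$, the fixed point of this contraction
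has one spike only if $g-d<1+2\sqrt d$, which is stricter than \eqref{strip}.)
\end{remark}

\subsection{The case of the square-root map with a gap}

Consider the map
\begin{equation}\label{gap}
x\mapsto\begin{cases}M+\lambda x,&x<0,\\ A-\sqrt x,&x>0.\end{cases}
\end{equation}
For $0<\lambda<1$ the point $(M,A)=(0,0)$ is a twisted loop with multiplier
$\lambda$. By Theorem~\ref{maps}, if $0<\lambda<\lambda_*$, then every
neighborhood of $(0,0)$ contains uncountably many $(M,A)$ for which
\eqref{gap} has infinitely many attracting periodic orbits.

\subsection{The case of an arbitrary linear unstable focus}

The contraction at $B_n$ comes from a long burst of small resets. It does not
require the vector field to be close to a center.

\begin{theorem}\label{linear}
Assume \eqref{signs} and $m=0$. Let $\eps>0$ be any number for which the origin
is an unstable focus of \eqref{ode}. Then every neighborhood of $(0,0)$ contains
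uncountably many $(\bar v,\bar h)$ for which \eqref{ode}--\eqref{reset} has
infinitely many asymptotically stable limit cycles.
\end{theorem}

\noindent{\bf Proof.}
\step1{Coordinates.}
After scaling $v$ and $t$ and putting $w=\dot v$, the system is
\[
\dot v=w,\qquad \dot w=-v+\gamma w,\qquad (1,w)\to(1-\alpha,\,w-a).
\]
Here $0<\gamma<2$, and $(\alpha,a)$ are linear coordinates on the
$(\bar v,\bar h)$ plane. Label a point near $(1,0)$ by the nearby maximum of
$v-1$ along its trajectory. The point $(1,w)$ has label $w^2/2+O(w^3)$.

The trajectory from $(1,0)$ makes a revolution and meets the threshold at
$(1,w_*)$, with $w_*>0$. Define $\alpha(a)=a^2/2+O(a^3)$ by requiring that
$(1-\alpha(a),-a)$ lie on the initial arc of this trajectory. For small $x\ge0$
let $f(x)$ be the label after a spike at label $x$. As before, $f$ is analytic
in $\sqrt x$, and the reset point is outgoing. The label increases with $v$ and,
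where $w<0$, decreases with $w$. So on the curve $\alpha=\alpha(a)$, for small
$a>0$,
\begin{equation}\label{curve}
f(0)=0,\qquad \partial_\alpha f(0)<0,\qquad f_s(0)<0 .
\end{equation}

\step2{A burst that ends at the grazing point.}
For $w\ge0$, let $(1-\alpha,\Theta(w,\alpha))$ be the point from which the flow
rises to $(1,w)$, and let $t$ be the time this takes. Then
$\Theta_\alpha=(1-\alpha)/\Theta-\gamma$. For small $\alpha>0$ this equation and
its variational equation give
\[
w-\gamma\alpha\le\Theta\le w+\sqrt{2\alpha},\qquad
\Theta\ge\Theta(0,\alpha)\ge\sqrt\alpha,\qquad t\le2\sqrt\alpha,\qquad
\Theta\Theta_w=we^{-\gamma t}.
\]
Put $w_0=0$ and $w_{j+1}=a+\Theta(w_j,\alpha(a))$. For small $a$, induction on
$j$ gives
\[
a/2\le w_{j+1}-w_j\le3a,\qquad dw_{j+1}/da\ge1-\gamma\alpha'(a)>0 .
\]
Hence for large $n$ the equation $w_n=w_*$ has a simple root
$a_n\in(0,2w_*/n]$.

\step3{The twisted loop.}
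For parameters near $(\alpha(a_n),a_n)$, let $L(x)$ be the label obtained from a
small label $x$ after one revolution and $n$ spikes. This formula is analytic
for both signs of $x$. The return map is $L$ for $x<0$ and $R=L\circ f$ for
$x>0$. At $(\alpha(a_n),a_n)$ both branches vanish at $0$. Differentiating the
successive spikes in the variable $w^2/2$ gives
\[
L'(0)=C\prod_{j=1}^n\Bigl(1-\frac{a_n}{w_j}\Bigr)e^{\gamma t_j},
\]
where $C>0$ does not depend on $n$ and $t_j$ are the rise times. We have
$\sum t_j=O(1)$ and $a_n<w_j\le3ja_n$. Thus $L'(0)$ is positive and tends to $0$
as $n\to\infty$.

Since $a_n$ is a simple root, $L(0)$ has a simple zero along the curve
$\alpha=\alpha(a)$. Together with \eqref{curve}, this gives the determinant
condition in \eqref{loop} and $R_s(0)<0$. So $(\alpha(a_n),a_n)$ is a twisted
loop. Theorem~\ref{maps} applies for large $n$, and its sinks give stable cycles
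as in Step~4 of the proof of Theorem~\ref{main}.\qed

\section{Discussion}

A planar neuron with a fixed threshold and a constant additive reset can have
infinitely many stable firing patterns, all of which fire near the peaks. The
cause is the square-root dependence of the spike time on the height of the
peak. A single square root expands near zero. Repeated square roots behave like
a logarithm, however, and flatten an interval that ends at the singular point.
Lemmas~\ref{second} and \ref{return} use this flattening to restore the
contraction that is spent in creating each sink.

The result concerns what the model permits, and we do not claim that many of
these patterns could be told apart in a recording. We have not computed
$\lambda_*$ or $n_0$. The proof uses doubly exponential scales, so any value of
$\lambda_*$ extracted from it would be very small. Successive cycles pass ever
closer to grazing, and we expect noise in the threshold to destroy the
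distinction between most of them. It remains open whether Theorem~\ref{main}
holds for moderate $n$, and whether the parameters with infinitely many stable
cycles have measure zero.

\appendix
\section{Proofs of lemmas}

We use the theorems of Koenigs and B\"ottcher \citep[Theorems 8.2 and
9.1]{Milnor} in the following local forms.
\begin{itemize}
\item[(K)] Let $L(x,\theta)$ be analytic, with $L(0)=0$ and $0<L'(0)<1$ at
$\theta_0$. Let $p(\theta)$ be its fixed point near $0$, with multiplier
$\lambda(\theta)$. There is an analytic function
$\kappa(x,\theta)=(p-x)(1+O(p-x))$ with $\kappa\circ L=\lambda(\theta)\kappa$.
\item[(B)] Let $Q(x,M)$ be $x^2$ times a positive analytic function. There is an
analytic function $\phi(x,M)$ with $\phi(0)=0$, $\phi'(0)>0$ and
$\phi\circ Q=\phi^2$.
\end{itemize}
The dependence on parameters is analytic because the limits that define
$\kappa$ and $\phi$ converge locally uniformly. The limits in the proofs of
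Lemmas~\ref{first}, \ref{second} and \ref{return} hold uniformly on small
complex neighborhoods of the real points considered. By Cauchy's estimates they
also hold in $C^1$.

\pf{Lemma~\ref{persist}}
By $C^1$ convergence, the nondegenerate zero $\theta_0$ of $(L(0),R(0))$
persists as a nondegenerate zero $\theta_i$. The simple zeros $x_\pm$ of $G_\pm$
persist, and so do the strict inequalities on derivatives. It remains to check
$R(x)>x$. Write it as $R(s^2)/s>s$. The left side extends to $s=0$ with value
$R_s(0)>0$, so the inequality is strict on the compact interval
$[0,\sqrt\delta]$. At $\theta_i$ we have $R_i(0)=0$, and hence
$R_i(s^2)/s\to R(s^2)/s$ uniformly. So $\theta_i$ is a seed. A sink persists
because it is a simple zero of $f(x)-x$ and the inequality $|f'|<1$ is
strict.\qed

\pf{Lemma~\ref{first}}
A constant scaling of $x$ gives $R_s(0)=-1$ at $\theta_0$. Extend $L$
analytically across $0$, take $p$ and $\kappa$ from (K), and put $A=R(0)$. At
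$\theta_0$ we have $dp=dL(0)/(1-\lambda)$, so $(p,A)$ are local parameters. Put
\[
p=\lambda^{4k}/\beta^2,\qquad A=\lambda^{2k}\sigma/\beta,\qquad x=pz,
\]
and let $k\to\infty$. Since $\lambda(\theta)=\lambda+O(\lambda^{2k})$, (K) gives
\begin{equation}\label{Lj}
p-L^j(x)=\lambda^j(p-x)(1+o(1))\qquad\text{for }0\le j\le3k,\quad x=o(1).
\end{equation}
In particular $L(pz)/p\to\ell(z)$. Next,
\[
R(pz)=\lambda^{2k}\beta^{-1}\bigl(\sigma-\sqrt z+o(1)\bigr).
\]
For $z>\sigma^2$ this is negative, and \eqref{Lj} gives
$L^{2k-1}(R(pz))/p\to r(z)$. For $0\le z<\sigma^2$ it is positive, and
\[
R^2(pz)=-\lambda^k\beta^{-1/2}\Bigl(\sqrt{\sigma-\sqrt z}+o(1)\Bigr)<0 .
\]
Then \eqref{Lj} gives $L^{3k}(R^2(pz))/p\to q(z)$.

We must check that $L$ is applied only at negative points. The iterates of $L$
increase towards $p$, so it suffices to check the last application. Its
argument, divided by $p$, tends to $1-(1-r(z))/\lambda$ or to
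$1-(1-q(z))/\lambda$. These numbers are negative on the domains in
\eqref{U}.\qed

\pf{Lemma~\ref{second}}
\step1{The function $\tau$.}
For complex $w,\beta$ with $|w-1|\le1/2$ and $\operatorname{Re}\beta\ge8$, put
\[
Q_0(w)=\frac{2w^2}{\beta^3}\Bigl(1-\frac{w^2}{2\beta^3}\Bigr),\qquad
W_j=Q_0^j(w).
\]
Then $0<|W_{j+1}|\le|W_j|/2$. Define
\[
\tau(w,\beta)=3\ln\beta-\ln(2w)
-\sum_{j\ge0}2^{-j-1}\ln\Bigl(1-\frac{W_j^2}{2\beta^3}\Bigr).
\]
Taking logarithms in the recursion for $2W_j/\beta^3$ gives
\begin{equation}\label{W}
W_j=\tfrac12\beta^3\exp\bigl(-2^j\tau(w,\beta)\bigr)\bigl(1+O(|W_j|^2)\bigr).
\end{equation}
The series is bounded in modulus by $2|\beta|^{-3}$. For real $\beta\ge9$,
Cauchy's estimates give
\[
\tau_w(1,\beta)\le-1+4\beta^{-3}<0,\qquad
\tau_\beta(1,\beta)\ge3/\beta-2(\beta-1)^{-3}>0 .
\]
So $\tau(\beta):=\tau(1,\beta)$ is positive, strictly increasing and unbounded.

\step2{The left branch.}
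Write $\lambda=\lambda_i$, $n=n_i$ and $\mu=2^{-n}$. Define $\beta_i$ by
$\tau(\beta_i)=\mu\ln(1/\lambda)$, so that $\beta_i\to\beta_*:=2D$. Introduce
parameters $(b,\zeta)$ by
\[
\beta=\beta_i+\mu b,\qquad \sigma^2=1-\lambda\zeta,
\]
with $b$ bounded and $\zeta$ near $\zeta_*=1+1/D$. For $z$ near $0$,
\begin{equation}\label{Y}
Y_i(z):=r(\ell(z))=1-\frac{\beta(\zeta-1+z)}{\sqrt{\ell(z)}+\sigma}
\ \longrightarrow\ -D(z+\zeta-\zeta_*).
\end{equation}
Here $\ell(z)>\sigma^2$ and $Y_i<1-\lambda$, so $Y_i$ is a left branch of
$\U_\lambda$ for small $z\le0$.

\step3{The right branch.}
We compute $q^n\circ\ell\circ q$ near $z=0$. There $q(z)<0$, and
\[
1-\ell(q(z))=\lambda\beta^{3/2}\sqrt{\sigma-s},\qquad s=\sqrt z .
\]
In the coordinate $w=1-z$, the inverse of $q$ is
\[
Q(w)=1-(\sigma-w^2/\beta^3)^2=Q_0(w)+\lambda\zeta+O(\lambda|w|^2).
\]
If $\lambda<w\le3/2$, then $1-Q(w)$ is positive, lies in the domain of $q$, and
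is sent by $q$ to $1-w$. Moreover $\lambda<\lambda\zeta<Q(w)<1$, so this
observation can be iterated. Hence, for bounded real $Z$, the branch
$q^n\circ\ell\circ q$ is defined at $z$ and equals $\mu Z$ provided that
\begin{equation}\label{implicit}
\lambda^{-1}Q^n(1-\mu Z)=\beta^{3/2}\sqrt{\sigma-s}.
\end{equation}

Let $w=1-\mu Z$, with $(Z,b,\zeta)$ in a bounded complex set. Let $\tau_w$ and
$\tau_\beta$ denote the derivatives at $(1,\beta_*)$. Then
\[
2^n\tau(w,\beta)=\ln(1/\lambda)-\tau_wZ+\tau_\beta b+o(1).
\]
By \eqref{W}, $W_n/\lambda\to\frac12\beta_*^3e^{\tau_wZ-\tau_\beta b}$, and
$|W_{n-1}|$ is comparable to $\sqrt\lambda$.

Write $Q^j(w)=W_j(1+e_j)$, so that $e_0=0$. The formula for $Q_0$ gives
$|Q_0(W_j(1+e))/W_{j+1}-1|\le3|e|$ for $|e|\le1/10$. Also
$|W_{j+1}|\ge|W_{n-1}|$ for $j\le n-2$. So, as long as $|e_j|\le1/10$,
\[
|e_{j+1}|\le3|e_j|+O(\sqrt\lambda),\qquad j\le n-2 .
\]
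Since $3^n=O(\ln^2\lambda)$, induction gives
$e_j=O(\sqrt\lambda\,\ln^2\lambda)=o(1)$ for all $j\le n-1$. One more
application of $Q$ gives $Q^n(w)=\lambda\zeta+W_n(1+o(1))$. Thus
\eqref{implicit} converges to
\begin{equation}\label{limit}
\zeta+\tfrac12\beta_*^3e^{\tau_wZ-\tau_\beta b}=\beta_*^{3/2}\sqrt{1-s}.
\end{equation}

Because $\beta_*^{3/2}>\zeta_*$, there is a real $b_*$ for which
$(Z,s,b,\zeta)=(0,0,b_*,\zeta_*)$ solves \eqref{limit}. Near this point
\eqref{limit} defines a function $Z_\infty(s,b,\zeta)$. The signs of $\tau_w$ and
$\tau_\beta$ give
\[
c:=\partial_sZ_\infty>0,\qquad \partial_bZ_\infty=\tau_\beta/\tau_w\ne0
\qquad\text{at }(0,b_*,\zeta_*).
\]
By the implicit function theorem, \eqref{implicit} has analytic solutions
$Z_i(s,b,\zeta)\to Z_\infty$ on a fixed complex neighborhood of that point. The
required right branch is $\mu Z_i(\sqrt z,b,\zeta)$.

\step4{Rescaling.}
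The maps $(b,\zeta)\mapsto(Y_i(0),Z_i(0))$ converge to a map that sends
$(b_*,\zeta_*)$ to the origin. Its Jacobian there is nonzero, by \eqref{Y} and
$\partial_bZ_\infty\ne0$. So these maps have analytic inverses on a fixed
neighborhood of the origin, and we may set
\[
z=(c\mu)^2x,\qquad Y_i(0)=(c\mu)^2M,\qquad Z_i(0)=-c^2\mu\,\eta .
\]
For bounded $(M,\eta)$ we have $(b,\zeta)\to(b_*,\zeta_*)$. Taylor's formula
gives, locally uniformly,
\[
\frac{Y_i\bigl((c\mu)^2x\bigr)}{(c\mu)^2}\to M-Dx,\qquad
\frac{\mu Z_i\bigl(c\mu\sqrt x\bigr)}{(c\mu)^2}\to\sqrt x-\eta .
\]
These are the generators of $\M_D$.\qed

\pf{Lemma~\ref{model}}
Let $\Gamma$ be the arc
\[
M=-\eta^2/(D-1),\qquad D^2/2<\eta<D^2-1 .
\]
The left branch $\Lambda=R\circ L^2$ has $\Lambda(0)=\sqrt{(1-D)M}-\eta$, which
vanishes on $\Gamma$ with nonzero gradient. From now on the parameter lies on
$\Gamma$. Put
\[
P=-\frac{\eta^2}{D^2-1},\qquad p_j=P\bigl(1-(-D)^{-j}\bigr),\qquad
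x_*=D^2-2\eta .
\]
Then $p_0=0$, $L(p_j)=p_{j-1}$ for $j\ge1$, and $-\eta<P<p_2<x_*<0$. For
$j\ge2$ let $I_j$ be the interval between $p_j$ (included) and $p_{j-2}$
(excluded). The branch $L^j$ is defined on $I_j$ and maps it onto $[0,\eta^2)$
with slope $(-D)^j$. The intervals $I_j$ shrink to $P$.

On $(p_2,0]$ we have $\Lambda(x)=\sqrt{\eta^2+D^2x}-\eta$, so
$\Lambda'(0)=D^2/(2\eta)\in(0,1)$. The inverse of $\Lambda$ is
$J(x)=(x^2+2\eta x)/D^2$. It fixes $x_*$ and maps $(-\eta,x_*]$ into
$(p_2,x_*]$. On $(-\eta,x_*]$ it satisfies $0<J'\le2-2\eta/D^2<1$.

\medskip\noindent{\it Claim.} Let $\Psi$ be a right branch with $\Psi_s(0)\ne0$.
If $\Psi(0)-x_*$ has a simple zero $\eta_0$ along $\Gamma$, then this point of
$\Gamma$ is a limit of seeds.

\medskip\noindent{\it Proof of the Claim.} Fix $j$ with $(-1)^j\Psi_s(0)>0$, so
large that the closures of $I_j$ and $I_{j+1}$ lie in $(-\eta,x_*)$ for $\eta$
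near $\eta_0$. As $J$ is a uniform contraction, $J^n(p_j)\to x_*$ in $C^1$ as a
function of $\eta$. For large $n$ the equation $\Psi(0)=J^n(p_j)$ therefore has
a simple root, and these roots tend to $\eta_0$. At such a root put
\[
\widetilde R=L^j\circ\Lambda^n\circ\Psi .
\]
Then $\widetilde R(0)$ has a simple zero along $\Gamma$, so the pair
$(\Lambda,\widetilde R)$ satisfies \eqref{loop}.

The interval $J^n(I_j)$ has $\Psi(0)$ as an endpoint, and its length tends to
$0$. It lies to the right of $\Psi(0)$ for even $j$ and to the left for odd $j$.
By the choice of $j$, for large $n$ it is the image under $\Psi$ of a short
interval $[0,\delta')$ on which $\Psi_s\ne0$. On $(0,\delta')$ we have
$|\Psi'|=|\Psi_s|/(2s)>1$. Hence $\widetilde R$ maps $[0,\delta')$ onto
$[0,\eta^2)$, with $\widetilde R_s>0$ and $\widetilde R'>1$. In particular
$\widetilde R(x)>x$ on $(0,\delta')$.

Finally, $R\circ\widetilde R$ maps $(0,\delta')$ with positive derivative onto
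$(-\eta,0)$, which contains $p_j$ and $p_{j+1}$. The branches
$L^j\circ R\circ\widetilde R$ and $L^{j+1}\circ R\circ\widetilde R$ thus have
zeros in $(0,\delta')$ with derivatives of opposite signs. Any $\delta<\delta'$
larger than both zeros shows that we have a seed. The Claim is proved.

\medskip
Consider the right branch
\[
\Phi(x)=L(R(x))=A-D\sqrt x,\qquad 0\le x<\eta^2,\qquad
A=D\eta-\frac{\eta^2}{D-1}.
\]
The function $\Phi(0)-x_*$ is quadratic in $\eta$. It equals $D^2-2D>0$ at
$\eta=D(D-1)$ and $-1$ at $\eta=D^2-1$. So it has a simple zero on $\Gamma$, and
the Claim gives seeds for every $D\ge5$.

Now let $D=5$ and $13\le\eta\le14$, so that $21\le A\le91/4$. Take
$\Psi=\Phi^2$, for which $\Psi_s(0)>0$, and put
\[
\chi(\eta)=\Psi(0)-x_*=A-5\sqrt A-25+2\eta .
\]
We have
\begin{gather*}
\chi(13)=\tfrac52\bigl(\tfrac{19}2-\sqrt{91}\bigr)<0,\qquad
\chi(14)=24-5\sqrt{21}>0,\\
\chi'(\eta)=2-\Bigl(\frac\eta2-5\Bigr)\Bigl(1-\frac5{2\sqrt A}\Bigr)>1 .
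\end{gather*}
The Claim gives seeds with $13<\eta<14$. At each of them $\Phi$ has the fixed
point $x=s^2\in(0,\eta^2)$, where $s>0$ solves $s^2+5s=A$. Since $A>75/4$, we
have $s>5/2$. Thus $|\Phi'(x)|=5/(2s)<1$, and $x$ is a sink.\qed

\pf{Lemma~\ref{return}}
Use $M=L(0)$ and $\nu=R(0)$ as parameters, so that $\theta_0=(0,0)$. Let
$\lambda$ be the multiplier of the seed. Solving $R(s^2)=x$ for $s$ and squaring
gives an analytic function $Q(x,\theta)$ near the origin. It is $(x-\nu)^2$
times a positive function, and $R(Q(x))=x$ for small $x\ge\nu$. For all complex
$\theta$ near $0$, the function $Q$ maps a fixed small complex disc into itself,
with $|Q'|\le1/2$.

At the seed, the backward orbits of $x_\pm$ under $R$ decrease to $0$. After
composing $G_\pm$ with a power of $R$, we may assume that $x_\pm$ are as small as
the local arguments below require.

\step1{The new left branch.}
Set $\nu=0$. Take $p$ and $\kappa$ from (K), take $\phi$ from (B), and put
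$T=-\ln\phi$. For small $x>0$,
\[
T(R(x))=\tfrac12T(x),\qquad T(x)=-\ln x+O(1),\qquad T'(x)=-1/x+O(1)<0 .
\]
Fix $y$ slightly less than $x_+$, so that $G_+'(y)>0$ and $\xi=G_+(y)$ is a
negative point in the domains of $L$ and $\kappa$. Here and in the limits below,
functions at $y$ and $\xi$ are evaluated at $\theta_0$. Put
\[
k=\lfloor2^jT(y)/|\ln\lambda|\rfloor,\qquad M=a\lambda^k,\qquad
\widetilde L=L^k\circ G_+\circ R^j\circ L,
\]
with $a$ in a compact subset of $(0,\infty)$. As $j\to\infty$ we have
$2^{-j}T(M)\to T(y)$, and hence $R^j(M)\to y$. Also
$p=M/(1-\lambda)+O(M^2)$ and $\lambda(\theta)^k/\lambda^k\to1$. Using the
analytic extension of $L$, (K) gives
\[
\lambda^{-k}\widetilde L(0)\to\frac a{1-\lambda}-\kappa(\xi).
\]
So $\widetilde L(0)$ has a simple zero
$a_j\to a_\infty=(1-\lambda)\kappa(\xi)>0$. At this zero the final $L$-iterates
increase strictly and reach $0$ at step $k$. The earlier ones are therefore
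negative, and $\widetilde L$ is a branch of the family near
$(x,M,\nu)=(0,a_j\lambda^k,0)$.

At this parameter,
\[
(R^j)'(M)=\frac{2^{-j}T'(M)}{T'(R^j(M))}
=\frac{2^{-j}(1+o(1))}{a_\infty\lambda^k|T'(y)|},\qquad
(L^k)'=\lambda^k|\kappa'(\xi)|(1+o(1)).
\]
The chain rule gives
\begin{equation}\label{mult}
2^j\widetilde L'(0)\to
\frac{\lambda\,G_+'(y)\,|\kappa'(\xi)|}{a_\infty|T'(y)|}>0 .
\end{equation}

\step2{The new right branch.}
Fix a large $j$ and let $\nu$ vary. Let $x_-(\theta)$ be the continuation of the
zero of $G_-$. As $i\to\infty$, the functions $Q^i(x_-(\theta))$ converge
uniformly, for complex $\theta$ near $0$, to the fixed point $x_Q(\theta)$ of
$Q$. This point vanishes when $\nu=0$, and $x_Q=O((x_Q-\nu)^2)$. Hence
$x_Q=O(\nu^2)$. The system
\begin{equation}\label{system}
\widetilde L(0)=0,\qquad \nu-Q^i(x_-(\theta))=0
\end{equation}
thus converges to a system with the nondegenerate solution
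$(M,\nu)=(a_j\lambda^k,0)$. For large $i$, \eqref{system} has a nondegenerate
solution $\theta_j$ as close to that point as we wish. We choose $i=i(j)$ so
large that $\theta_j\to\theta_0$ and \eqref{mult} also holds at $\theta_j$.

At $\theta_j$ we have $\nu\ge0$, because $Q\ge0$. Equality is impossible, since
for $\nu=0$ the function $Q$ sends positive points to positive points. So
$\nu>0$, and in particular $\theta_j\ne\theta_0$. As $Q$ maps $[0,\nu]$ into
$[0,\nu/2]$, we must have $Q^l(x_-)>\nu$ for all $l<i$. Consequently
$R^i(\nu)=x_-$, through positive points, and
\[
\widetilde R=G_-\circ R^{i+1}
\]
is a right branch with $\widetilde R(0)=0$ and $\widetilde R_s(0)<0$.

Near $\theta_j$ we have $\widetilde R(0)=F(\nu)-F(Q^i(x_-))$, where
$F=G_-\circ R^i$ has nonzero derivative. Thus $\widetilde R(0)$ is the second
function in \eqref{system} times a nonvanishing factor. This gives the
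determinant condition in \eqref{loop}. So $\theta_j$ is a twisted loop, and
\eqref{mult} describes its multiplier.\qed

\end{document}
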